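# Identification of Reduced-Rank Quantile Regression from Groups of Fixed Size

Claude

*Autonomous unpublished manuscript*

**Abstract:** With a fixed number of covariates, a rank constraint across quantile levels reduces variance. We show that it can also secure identification when the number of coefficients is proportional to the sample size. Each of many groups supplies $T$ bounded, conditionally independent responses and has its own level-dependent effect. The effects lie in an unknown $r$-dimensional space of functions and may depend arbitrarily on the covariates. For every smooth, nondegenerate model of this kind, with nonsingular loadings and covariates that vary enough within groups, some finite $T$ identifies the slope process and the space of effects among all models of rank at most $r$. No completeness condition is imposed. For generic coefficient functions and continuous covariates, $T=5r+5$ suffices. Without covariates, under a generic determinant condition, $T=2r+2$ identifies the entire law of the effects against competitors of any rank, and this number cannot be lowered under that condition. Over compact parameter classes, a method of moments gives consistent estimators of the slopes and the rank.

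*Key words and phrases:* Generalized method of moments; Identification; Incidental parameters; Panel data; Quantile regression; Reduced-rank regression.

## 1. Introduction

A linear quantile regression (Koenker and Bassett, 1978) has one coefficient vector for each quantile level. Lian, Zhao and Ma (2019) connect these vectors by bounding the rank of the matrix they form. They quantify the resulting gain in efficiency for a fixed number of covariates, and leave diverging dimension open. We consider the case in which the covariates include the indicators of $N$ groups, each of fixed size $T$. The coefficient of an indicator is a function of the quantile level, and none of these $N$ functions can be estimated consistently. The question is whether the features shared by all groups can still be recovered.

For unrestricted level-dependent effects, the standard theory lets $T$ diverge (Kato, Galvao and Montes-Rojas, 2012; Chetverikov, Larsen and Palmer, 2016). With fixed $T$, Rosen (2012) and Khan and Tamer (2026) study the sets identified by a restriction at a single level. Arellano, Higgins and Weidner (2026) obtain fixed-$T$ consistency when the slopes do not vary with the level. Without covariates, even the average quantile function is unidentified when group sizes are bounded (Peng et al., 2026).

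Point identification is known under additional structure. Pure location effects can be removed by deconvolution (Kotlarski, 1967; Canay, 2011). Populations with finitely many types of group are treated by Vandermeulen and Scott (2019). The closest results are those of Arellano and Bonhomme (2016) and Freyberger (2018), who allow continuous nonseparable effects. Building on Hu and Schennach (2008), they assume that certain integral operators determined by the unknown model are injective. These completeness assumptions are difficult to verify outside convolution models.

We show that, for smooth models, a rank constraint can take their place. Location effects have rank one, and location-scale effects (Machado and Santos Silva, 2019) have rank two. Groups that also differ in skewness or tail shape require higher rank. We allow any finite rank, leave all shape functions unknown, and do not model the dependence of the effects on the covariates. The main result, Theorem 2, holds for every model satisfying conditions C1 and C2 below, with no exceptional set. Theorems 3 and 4 give explicit group sizes for generic models.

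The proof starts from the fact that conditional moments are polynomials in the loadings of a group. These polynomials remain defined at loadings for which the quantile curves cross. Stationary phase at such loadings shows that a bounded number of observations generates a positive fraction of all polynomials. A dimension count then expresses every polynomial in the conditional moments as a ratio of two that involve boundedly many observations. This count adapts a device from sum-product arguments (Bourgain, Katz and Tao, 2004).

Section 2 introduces the model and the estimators. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supplementary Material that follows.

## 2. Methods

### 2.1 Rank-constrained quantile regression with group effects

We observe independent and identically distributed groups $(\mathbf X_i,\mathbf Y_i)$, $i=1,\dots,N$. The history $\mathbf X_i=(X_{i1},\dots,X_{iT})$ has entries in a compact set $\mathcal X\subset\mathbb R^p$, and $p=0$ is allowed. The responses satisfy
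$$
Y_{it}=q_{it}(U_{it}),\qquad q_{it}(\tau)=a(\tau)+X_{it}^{\mathrm T}\beta(\tau)+\lambda_i^{\mathrm T}\phi(\tau). \tag{2.1}
$$
The loading $\lambda_i\in\mathbb R^r$ is unobserved. The $U_{it}$ are independent and uniform on $[0,1]$, and are independent of $(\mathbf X_i,\lambda_i)$.

A *model of rank at most $r$* consists of bounded measurable functions $a,\beta,\phi=(\phi_1,\dots,\phi_r)^{\mathrm T}$ and a compactly supported law of $(\mathbf X_i,\lambda_i)$ under which every $q_{it}$ is almost surely nondecreasing. Thus $q_{it}$ is a conditional quantile function. At any levels $\tau_1,\dots,\tau_K$, the coefficients of the group indicators form a matrix $\mathbf B=\mathbf{DA}$, where $\mathbf D$ has rows $\lambda_i^{\mathrm T}$ and $\mathbf A$ has columns $\phi(\tau_k)$. This is the constraint of Lian, Zhao and Ma (2019), imposed at all levels.

Write $V=\operatorname{span}(\phi_1,\dots,\phi_r)$. Loadings can be changed affinely, so our targets are $\beta$ and the affine space $a+V$. Functions that agree almost everywhere are treated as equal. Two models are *equivalent* if they give the same law of $(\mathbf X_i,\mathbf Y_i)$. The true rank $r$ is at least one.

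When $p=0$, we write $q_i=q_{it}$. We then also consider the unrestricted model in which $q_i$ has an arbitrary law $\Pi$ on $\mathcal Q$, the set of nondecreasing maps from $[0,1]$ to $[0,1]$. This set is compact in $L^2[0,1]$.

### 2.2 Estimation

Fix a compact set $\mathcal F\subset C[0,1]$, a bound on the coordinates of the loadings, and a maximal rank $\bar r$. Let $\mathcal M_s$ consist of the models with $s$ loadings obeying this bound and with all coefficient functions in $\mathcal F$.

Let $O_i$ list all observations of group $i$, rescaled to lie in $[-1,1]$ under every model considered. When $p=0$, list them in increasing order. For a multi-index $\kappa$, let $\mu_\kappa(M)$ be the mean of the monomial $O_i^\kappa$ under $M$, and let $\widehat\mu_\kappa$ be its sample mean. Define
$$
d(M,\widetilde M)^2=\sum_\kappa2^{-|\kappa|}\{\mu_\kappa(M)-\mu_\kappa(\widetilde M)\}^2,\qquad
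Q_N(M)=\sum_\kappa2^{-|\kappa|}\{\widehat\mu_\kappa-\mu_\kappa(M)\}^2 .
$$
Then $d=0$ exactly for equivalent models. Let $\widehat M_s$ be a measurable minimizer of $Q_N$ over $\mathcal M_s$. When $p=0$, let $\widehat\Pi$ minimize $Q_N$ over all laws on $\mathcal Q$. The latter problem is convex and involves no rank.

### 2.3 Determining the rank

We choose $\widehat r\in\{0,\dots,\bar r\}$ to minimize
$$
\mathrm{BIC}(s)=NQ_N(\widehat M_s)+s\log N ,
$$
and take $\widehat\beta$ and $\widehat V$ from $\widehat M_{\widehat r}$.

## 3. Theoretical Results

### 3.1 Regularity conditions

Call a history $\mathbf x$ *diffuse* if the law of $\lambda_i$ given $\mathbf X_i=\mathbf x$ has a nonzero absolutely continuous part. A nonempty set of periods is *spanning* if its covariate values affinely span $\mathbb R^p$.

**C1.** The functions $a,\beta,\phi$ belong to $C^2[0,1]$, and $\phi_1,\dots,\phi_r$ are linearly independent. For each $x\in\mathcal X$ there is a $\lambda$ such that $a'+x^{\mathrm T}\beta'+\lambda^{\mathrm T}\phi'>0$ on $[0,1]$.

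**C2.** With positive probability, the history is diffuse and contains $L$ disjoint spanning sets.

The spanning requirement holds for $T\ge(p+1)L$ if $\mathbf X_i$ has a density or $p=0$. For a single binary covariate, it asks for $L$ periods at each value.

Two further notions are used only in the results with explicit $T$. A subset of $C[0,1]^m$ is *negligible* if it is covered by the zero sets of countably many continuous polynomial functionals, none identically zero. Such a set is meagre, and is null for every Gaussian measure with full support.

Let $U_{(1)}<\dots<U_{(r)}$ be uniform order statistics. We call $\phi$ *regular* if, for every $k\ge1$, the map
$$
g\longmapsto\Big(\lambda\mapsto E\,g\{\lambda^{\mathrm T}\phi(U_{(1)}),\dots,\lambda^{\mathrm T}\phi(U_{(r)})\}\Big) \tag{3.1}
$$
has nonzero determinant on the homogeneous polynomials of degree $k$ in $r$ variables.

### 3.2 Properties without rank constraints

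**Theorem 1.** *Let $p=0$, $r\ge1$ and $\tau\in(0,1)$. There are a model of rank $r$, with real-analytic $a$ and regular real-analytic $\phi$, and a model of rank at most $r+1$, that are equivalent for $T=2r+1$ but have different values of $Eq_i(\tau)$. Both have finitely supported loadings and responses in $[0,1]$.*

That no fixed $T$ suffices for unrestricted models is known, and the construction uses collinear mixtures as in Vandermeulen and Scott (2019). The additional point is that the example is regular, which makes Theorem 4 sharp.

### 3.3 Properties with rank constraints

**Theorem 2.** *Let $\Theta$ be a $C^2$-compact set of triples $(a,\beta,\phi)$ satisfying C1. There is a finite $L_0=L_0(\Theta,\mathcal X)$ with the following property. If the true triple belongs to $\Theta$ and C2 holds with $L\ge L_0$, then every equivalent model of rank at most $r$ satisfies*
$$
\widetilde\beta=\beta,\qquad \widetilde a+\widetilde V=a+V. \tag{3.2}
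$$
*If $p=0$, the two models also give the same mean function and covariance function of $q_i$.*

**Remark 1.** The set $\Theta$ may be a single point. The number $L_0$ does not depend on the law of $(\mathbf X_i,\lambda_i)$. The competing model need not satisfy C1 or C2, and no covariate value has to be repeated within a group.

**Remark 2.** Take such compact sets for ranks $1,\dots,\bar r$, and let $L$ be at least the largest of their constants. Two equivalent models from this class that both satisfy C2 have the same rank and satisfy (3.2). To see this, apply Theorem 2 to the model of larger rank.

**Theorem 3.** *There is a negligible subset of $C[0,1]^{r+1}$ such that the following holds for every continuous $(a,\phi)$ outside it and every $\beta$. Suppose that $T\ge5r+5$, that $\mathbf X_i$ has a density or $p=0$, and that the history is diffuse with positive probability. Then every equivalent model of rank at most $r$ satisfies (3.2).*

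Without covariates, we can drop both the condition on the loadings and the bound on the competing rank. Write $m_k(q)=\int_0^1q^k$.

**Theorem 4.** *The continuous $\phi$ that are not regular form a negligible set. Let $p=0$ and $T\ge2r+2$. Let $\phi$ be regular, and let $\Pi$ be any law on $\mathcal Q\cap(a+V)$. For every product $\Psi=m_{k_1}\cdots m_{k_n}$ and every law $\widetilde\Pi$ on $\mathcal Q$,*
$$
\Big|\int\Psi\,d\Pi-\int\Psi\,d\widetilde\Pi\Big|\le C\,d(\Pi,\widetilde\Pi), \tag{3.3}
$$
*where $C$ depends only on $a,\phi,\Psi$ and $T$. In particular, no other law on $\mathcal Q$ is equivalent to $\Pi$.*

**Remark 3.** By Theorem 1, $2r+2$ cannot be replaced by $2r+1$. Vandermeulen and Scott (2019) show that $2r+2$ is also the sharp group size for determining a mixture of $r+1$ distributions. Thus a regular $r$-dimensional continuum of quantile functions needs no larger groups than $r+1$ points can need. The number $n$ in (3.3) may exceed $T$, so the bound covers joint moments of more responses than any group contains.

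### 3.4 Results on estimation and rank determination

**Theorem 5.** *Let $N\to\infty$ with $T$ fixed.*

*(i) Suppose that the true model belongs to $\mathcal M_r$, with $r\le\bar r$, and satisfies the assumptions of Theorem 2 or 3. Then $\operatorname{pr}(\widehat r=r)\to1$. Moreover, in probability, $\sup_\tau\|\widehat\beta(\tau)-\beta(\tau)\|\to0$ and the $L^2$ projection onto $\widehat V$ converges in operator norm to that onto $V$.*

*(ii) Under the assumptions of Theorem 4, $\widehat\Pi\to\Pi$ weakly in probability, and $\int\Psi\,d\widehat\Pi-\int\Psi\,d\Pi=O_p(N^{-1/2})$ for every $\Psi$ in (3.3).*

## 4. Discussion

In smooth models, a finite-rank constraint across levels is enough to estimate the quantile slopes consistently from groups of bounded size. The results require bounded responses, conditional independence within groups, and model (2.1) at all levels.

Several questions remain. The constant $L_0$ may be very large, and we do not know whether it can be bounded in terms of $r$ alone. Theorems 2 and 3 do not establish identification of the full law of the loadings, which completeness-based arguments provide. Theorem 1 concerns the average quantile function and gives no lower bound on the group size needed for $\beta$. We prove no rate for $\widehat\beta$, and we have not studied the computation or finite-sample performance of the estimators.

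## Supplementary Material

### S1. Notation and two lemmas

In Sections S1–S4, consider two equivalent models, and mark the competitor by tildes. The true $\phi_j$ are linearly independent. Pad the competitor with zeros so that it has $r$ loadings.

The conditional laws of $\mathbf Y_i$ agree at almost every history. Fix a diffuse history $\mathbf x$ at which they agree. Let $\nu,\widetilde\nu$ be the conditional laws of the loadings, with compact supports $K,\widetilde K$. Put $q_{t,\lambda}=a+x_t^{\mathrm T}\beta+\lambda^{\mathrm T}\phi$ for all $\lambda\in\mathbb R^r$. Discarding a null set of histories, we may assume that this function is nondecreasing for $\lambda\in K$, and likewise for the competitor.

For a set $S$ of periods, let $\mathbb R[y_S]$ denote the polynomials in $y_t$, $t\in S$. Define
$$
(\mathcal Ag)(\lambda)=E\,g\{q_{t,\lambda}(U_t):t\in S\}.
$$
This is a polynomial of degree at most $\deg g$. If $g$ and $g'$ involve disjoint periods, then $\mathcal A(gg')=\mathcal Ag\cdot\mathcal Ag'$. Equivalence gives
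$$
\int\mathcal Ag\,d\nu=\int\widetilde{\mathcal A}g\,d\widetilde\nu\quad\text{for all }g. \tag{S.1}
$$

Let $\mathcal P_k$ be the polynomials in $\lambda$ of degree at most $k$, and let $n_k=\binom{k+r}{r}$ be its dimension. Fix a Banach limit $\mathrm{LIM}$, that is, a shift-invariant linear functional on bounded sequences that lies between $\liminf$ and $\limsup$. Set
$$
H_S(k)=\{\mathcal Ag:g\in\mathbb R[y_S],\ \deg g\le k\},\qquad H_S=\bigcup_kH_S(k),\qquad
\delta(S)=\mathrm{LIM}\,\frac{\dim H_S(k)}{n_k}.
$$
The function $\delta$ is monotone in $S$ and at most one.

**Lemma 1.** *Let $C,D$ be disjoint, with $c=\delta(C)+\delta(D)-\delta(C\cup D)>0$. Then $\widetilde\delta(C)\ge c$, and no nonzero polynomial vanishes on $\widetilde K$.*

*Proof.* Let $\rho_k$ be the rank of the form $(g,g')\mapsto\int\mathcal Ag\,\mathcal Ag'\,d\nu$, where $g\in\mathbb R[y_C]$ and $g'\in\mathbb R[y_D]$ have degree at most $k$. Every nonzero polynomial has positive norm in $L^2(\nu)$, so $\rho_k\ge\dim\{H_C(k)\cap H_D(k)\}$. Both spaces lie in $H_{C\cup D}(k)$. Hence $\mathrm{LIM}\,\rho_k/n_k\ge c$.

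By (S.1), $\rho_k$ is at most the dimension of the image of $\widetilde H_C(k)$ in $L^2(\widetilde\nu)$. This proves the first claim. If a nonzero polynomial of degree $j$ vanished on $\widetilde K$, that dimension would be at most $n_k-n_{k-j}=o(n_k)$. ∎

**Lemma 2.** *Let $\ell$ be a nonzero affine function and let $c>0$. There is an $\eta>0$ such that, for all large $k$, no subspace of $\mathcal P_k$ of dimension at least $cn_k$ satisfies $\|\ell W\|\le\eta\|W\|$ for all its elements. The norm is that of $L^2(\nu)$.*

*Proof.* Suppose that such a subspace exists. Let $M$ be multiplication by $\ell$ followed by orthogonal projection onto $\mathcal P_k$. This operator is self-adjoint on $\mathcal P_k$. Its spectral subspace for $[-\eta,\eta]$ has dimension at least $cn_k$.

Choose $\gamma\in(0,1)$ with $1-(1-\gamma)^r<c$, and let $j=\lfloor\gamma k\rfloor$. For large $k$, the spectral subspace contains a nonzero $W\in\mathcal P_{k-j}$. Since $M^jW=\ell^jW$,
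$$
\|\ell^jW\|\le\eta^j\|W\|. \tag{S.2}
$$

Choose $c_1>0$ and a set $E\subset K$ of positive Lebesgue measure on which $|\ell|\ge c_1$ and $\nu\ge c_1\mathrm{Leb}$. The inequality of Brudnyi and Ganzburg (1973) states that, for a ball $B$, a measurable $E'\subset B$ and $W\in\mathcal P_k$,
$$
\sup_B|W|\le(4r|B|/|E'|)^k\sup_{E'}|W|.
$$
Take $B\supset K$ and $E'=\{\lambda\in E:W^2\le2|E|^{-1}\int_EW^2\}$, so that $|E'|\ge|E|/2$. This gives $\|W\|\le C^{k+1}(\int_EW^2)^{1/2}$, with $C$ independent of $k$ and $\eta$.

We also have $\|\ell^jW\|\ge c_1^{j+1/2}(\int_EW^2)^{1/2}$. Thus (S.2) implies $c_1^{1/2}(c_1/\eta)^j\le C^{k+1}$. This fails for large $k$ if $(c_1/\eta)^\gamma>\max(C,1)$. ∎

### S2. Identification from five blocks

**Proposition 1.** *Suppose that no nonzero polynomial vanishes on $\widetilde K$. Let $S_1,\dots,S_5$ be disjoint subsets of $S$ such that*
$$
\delta(S_i)\ge\tfrac23\delta(S)>0,\qquad\widetilde\delta(S_i)\ge\tfrac23\widetilde\delta(S)>0\qquad(i=1,\dots,5).
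$$
*Then, for every $\lambda\in\mathbb R^r$, there is a $\widetilde\lambda$ such that $q_{t,\lambda}=\widetilde q_{t,\widetilde\lambda}$ for all $t\in S_1$.*

*Proof. Step 1: a dimension count.* Take blocks $S_i,S_j$, possibly equal, and $F,F'\in H_{S\setminus(S_i\cup S_j)}$ with $F'\ne0$. We claim that
$$
\mathcal W_k=\{W\in H_{S_i}(k):FW\in F'H_{S_j}(k)\}\quad\text{satisfies}\quad \mathrm{LIM}\,\frac{\dim\mathcal W_k}{n_k}\ge\frac{\delta(S)}3. \tag{S.3}
$$
This is immediate if $F=0$. Otherwise, multiplication by $F$ and by $F'$ is injective. Both $FH_{S_i}(k)$ and $F'H_{S_j}(k)$ lie in $H_S(k+k_0)$ for a fixed $k_0$. The dimension formula for their intersection and shift invariance give (S.3). The same statement holds for the competitor.

*Step 2: the models obey the same identities.* Let $g$ involve only $S_1\cup S_2\cup S_3$. We show that $\mathcal Ag=0$ if and only if $\widetilde{\mathcal A}g=0$.

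Suppose that $\mathcal Ag=0\ne\widetilde{\mathcal A}g$. By (S.3) for the competitor, there are $g_4\in\mathbb R[y_{S_4}]$ and $g_5\in\mathbb R[y_{S_5}]$ with
$$
\widetilde{\mathcal A}g\cdot\widetilde{\mathcal A}g_4=\widetilde{\mathcal A}g_5\ne0 .
$$
Applying (S.1) to $gg_4g_5$ gives $0=\int(\widetilde{\mathcal A}g_5)^2d\widetilde\nu$, a contradiction. The converse is symmetric.

Write $[g]=(\mathcal Ag,\widetilde{\mathcal A}g)$, and operate on pairs of rational functions coordinatewise. For the $g$ just considered, $[g]$ is either zero or invertible.

*Step 3: ratios form a ring.* For $i\le3$, let $\mathcal K_i$ be the set of ratios $[g]/[g']$ with $g,g'\in\mathbb R[y_{S_i}]$ and $[g']\ne0$.

Let $\{i,j,l\}=\{1,2,3\}$, and take $f,f'\in\mathbb R[y_{S_j\cup S_l}]$ with $[f']\ne0$. By (S.3), there are $g,g'\in\mathbb R[y_{S_i}]$ such that $\mathcal Ag\ne0$ and $\mathcal A(fg-f'g')=0$. Step 2 gives $[f][g]=[f'][g']$. Therefore $[f]/[f']\in\mathcal K_i$.

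It follows that $\mathcal K_1=\mathcal K_2=\mathcal K_3$. It also follows that the sum and the product of an element of $\mathcal K_2$ and an element of $\mathcal K_3$ belong to $\mathcal K_1$. Hence $\mathcal K_1$ is a ring. It contains the real constants and all $[y_t^k]$ with $t\in S_1$.

Now take any polynomial in finitely many of the moments $m_k(q_t)$, $t\in S_1$. Let $\Psi$ and $\widetilde\Psi$ be its expressions in terms of the loadings under the two models. Then $(\Psi,\widetilde\Psi)=[f]/[f']$ for some $f,f'\in\mathbb R[y_{S_1}]$.

Apply (S.3) with $F=\mathcal Af$, $F'=\mathcal Af'$ and $(i,j)=(2,3)$. For each $W=\mathcal Ag\in\mathcal W_k$, with $g\in\mathbb R[y_{S_2}]$, Step 2 yields $g'\in\mathbb R[y_{S_3}]$ such that $[g']=(\Psi,\widetilde\Psi)[g]$. Equation (S.1) for $gg'$ becomes
$$
\int\Psi W^2\,d\nu=\int\widetilde\Psi\,(\widetilde{\mathcal A}g)^2\,d\widetilde\nu. \tag{S.4}
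$$
The lower bound in (S.3) does not depend on the polynomial chosen.

*Step 4: separation.* The set $Z$ of $\lambda$ for which the conclusion holds is an affine subspace, possibly empty. Suppose that $Z\ne\mathbb R^r$. Choose a nonzero affine $\ell$ vanishing on $Z$, and take $\eta$ from Lemma 2 with $c=\delta(S)/4$.

Map $K$ and $\widetilde K$ to their moment arrays $\{m_k(q_t):t\in S_1,\ k\ge1\}$. The two images are compact in the product topology. Moments determine a bounded nondecreasing function. Consequently, the map on $K$ is a homeomorphism onto its image, and every point common to both images comes from $Z$.

The function equal to $\ell^2$ on the first image and to zero on the second is therefore well defined and continuous on their union. By the Stone–Weierstrass theorem, some polynomial in the moments satisfies
$$
\Psi\ge\ell^2-\eta^2\ \text{ on }K,\qquad\widetilde\Psi\le0\ \text{ on }\widetilde K .
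$$
By (S.4), $\|\ell W\|\le\eta\|W\|$ on $\mathcal W_k$. By (S.3), $\dim\mathcal W_k\ge cn_k$ for infinitely many $k$. This contradicts Lemma 2. ∎

### S3. Proof of Theorem 2

The *special points* of $q\in C^2[0,1]$ are $0$, $1$ and the zeros of $q'$. Its *special values* are its values at those points.

**Lemma 3.** *Let $b,\phi_1,\dots,\phi_r\in C^2[0,1]$, with $b'>0$ and the $\phi_j$ linearly independent. For some $\lambda\in\mathbb R^r$, the function $q_\lambda=b+\lambda^{\mathrm T}\phi$ has these properties:*

*(a) $q_\lambda'(0)q_\lambda'(1)\ne0$, and $q_\lambda''\ne0$ at every zero of $q_\lambda'$;*

*(b) the vectors $\phi(u)$ at its special points span $\mathbb R^r$;*

*(c) distinct special points have distinct values.*

*Proof.* We first show that (b) holds on a nonempty open set. Use $s=b(u)$ as the variable. Choose a basis $1,s,v_1,\dots,v_m$ of $V^+=\operatorname{span}(1,b,V)$ in which each $v_i$ vanishes at both endpoints. If $m=0$, the endpoints give (b) for every $\lambda$.

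Otherwise, the $v_i''$ are linearly independent. Hence $D=\det[v_i''(s_j)]$ is nonzero on a nonempty open set of interior points $(s_1,\dots,s_m)$. Put $\gamma=(1,v_1',\dots,v_m')^{\mathrm T}$ and
$$
D_0=\det[v_i(s_j)],\qquad D_j=\det[\gamma(s_1),\dots,\gamma(s_m),\gamma'(s_j)].
$$
We have $\partial_1^2\cdots\partial_m^2D_0=D$ and $(\prod_{i\ne j}\partial_i)D_j=\pm D$. So none of the continuous functions $D_0,\dots,D_m$ vanishes on an open part of that set. Choose a point at which all are nonzero.

There is a $w\in V^+$ with $w'(s)=\det[\gamma(s_1),\dots,\gamma(s_m),\gamma(s)]$. Its derivative changes sign at each $s_j$, because $w''(s_j)=D_j$. Every nearby element of $V^+$ therefore has a critical point near each $s_j$. As $D_0\ne0$, no nonzero element of $V^+$ vanishes at those critical points and both endpoints. The functions $c_0+c_1q_\lambda$ with $c_1\ne0$ are dense in $V^+$. Thus (b) holds on a nonempty open set of $\lambda$.

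Return to the variable $u$. At a zero of $(u,\lambda)\mapsto q_\lambda'(u)$ we have $\phi'(u)\ne0$, since $b'>0$. The interior zeros thus form a $C^1$ manifold of dimension $r$. Its projection to $\lambda$ is critical exactly where $q_\lambda''(u)=0$. Moreover, $q_\lambda'(0)$ and $q_\lambda'(1)$ are nonzero affine functions of $\lambda$. Sard's theorem now gives (a) for almost every $\lambda$.

Near a point satisfying (a) and (b), both properties persist, and the special points are finitely many $C^1$ functions $u_j(\lambda)$. The value $h_j(\lambda)=q_\lambda\{u_j(\lambda)\}$ has gradient $\phi\{u_j(\lambda)\}$. If $h_i=h_j$ on an open set, then $\phi(u_i)=\phi(u_j)$ there. This forces $b(u_i)=b(u_j)$, and so $i=j$. Hence (c) holds on a dense subset of this neighborhood. ∎

**Lemma 4.** *There are $L_1<\infty$ and $\delta_0>0$, depending only on $\Theta$ and $\mathcal X$, such that $\delta(S)\ge\delta_0$ whenever $|S|\ge L_1$.*

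*Proof.* The pairs $(a+x^{\mathrm T}\beta,\phi)$ arising from $\Theta$ and $\mathcal X$ form a $C^2$-compact set. Fix one pair $(b,\phi)$. By C1, Lemma 3 applies after a translation of $\lambda$, and gives a point $\lambda^*$. Choose special points $u_1,\dots,u_r$ with independent vectors $\phi(u_j)$. Choose smooth functions $\chi_j$ equal to one near the $j$th chosen special value and to zero near all other special values.

This configuration is stable under small $C^2$ perturbations. There are thus a neighborhood $\mathcal N$ of $(b,\phi)$, a closed ball $\Omega$ about $\lambda^*$, and constants $R\ge1$ and $\omega>0$ with the following properties. Take any $(b_1,\phi^\circ),\dots,(b_r,\phi^\circ)\in\mathcal N$, and put $q_{j,\lambda}=b_j+\lambda^{\mathrm T}\phi^\circ$ for $\lambda\in\Omega$.

- Each $q_{j,\lambda}$ is bounded by $R$ and satisfies (a).
- It has one special point near $u_j$, with value $h_j(\lambda)$. The function $\chi_j$ is one near this value and zero near its other special values.
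- The map $h=(h_1,\dots,h_r)$ is a diffeomorphism of $\Omega$ onto a set containing a cube of side $\omega$.

The last property holds because the Jacobian of $h$ is uniformly close to the invertible matrix with rows $\phi(u_j)^{\mathrm T}$.

As $\xi\to\infty$, stationary phase gives, uniformly on $\Omega$,
$$
\int_0^1\chi_j(q_{j,\lambda})\,e^{\mathrm i\xi q_{j,\lambda}}\,du=\xi^{-\kappa_j}c_j(\lambda)\{e^{\mathrm i\xi h_j(\lambda)}+o(1)\}, \tag{S.5}
$$
where $c_j$ is continuous and nowhere zero. Here $\kappa_j=1$ at an endpoint and $\kappa_j=1/2$ at an interior point.

Two derivatives suffice for (S.5). At an endpoint, integrate by parts once and apply the Riemann–Lebesgue lemma. At an interior point, the interval of radius $A\xi^{-1/2}$ gives a truncated Fresnel integral after rescaling. Integration by parts bounds the remainder by $O(A^{-1}\xi^{-1/2})$. Then let $A\to\infty$.

On $[-R,R]$, the function $\chi_j(y)e^{\mathrm i\xi y}$ is within $O(\xi^{-2})$ of a polynomial $g_{j,\xi}$ of degree at most $9R\xi$. To obtain it, multiply a Jackson approximation of $\chi_j$ of degree $\lceil\xi\rceil$ by the Taylor polynomial of the exponential of degree $\lceil2eR\xi\rceil$. Thus (S.5) also holds with integrand $g_{j,\xi}(q_{j,\lambda})$.

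Suppose that $S$ contains $r$ periods $t_1,\dots,t_r$ whose pairs lie in $\mathcal N$. Consider the $n^r$ polynomials
$$
\prod_{j=1}^rg_{j,\xi_j}(y_{t_j}),\qquad \xi_j\in(2\pi/\omega)\{n+1,\dots,2n\}.
$$
Their degrees are at most $Cn$, where $C=\lceil36\pi rR/\omega\rceil$. Divide their images under $\mathcal A$ by $\prod_j\xi_j^{-\kappa_j}c_j(\lambda)$, and use $h$ as the variable on the cube. The resulting functions are uniformly within $o(1)$ of $n^r$ orthonormal exponentials.

If $P$ projects onto their span and $e_\xi$ denotes these exponentials, then
$$
\operatorname{rank}P\ge\sum_\xi\|Pe_\xi\|^2=\{1-o(1)\}n^r .
$$
Complexification preserves dimension, so $\dim H_S(Cn)\ge\{1-o(1)\}n^r$. Hence $\delta(S)\ge C^{-r}$.

Finally, cover the compact set by $J$ such neighborhoods. Among any $rJ$ periods, $r$ have their pairs in the same neighborhood. ∎

**Lemma 5.** *Let $w\le1$ be a function on the subsets of a finite set $G_0$, with $w(G)\ge c>0$ whenever $|G|\ge l$. Suppose that $|G_0|\ge5^Jl$ and $(2/3)^J<c$. Then some $G\subset G_0$ has five disjoint subsets, each of size at least $l$ and with $w$-value at least $\frac23w(G)$.*

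*Proof.* Start with a set of size $5^Jl$ and split it into five equal parts. If some part has less than two thirds of its $w$-value, pass to that part and repeat. After $J$ such steps, we would have a set of size $l$ with $w<c$. The process must therefore stop earlier. ∎

*Proof of Theorem 2.* Choose the history as in C2. We apply Lemma 5 to collections of the disjoint spanning sets, identifying each collection with its union.

First take $w=\delta$. By Lemmas 4 and 5, there is an $L_2$ such that every union $S$ of at least $L_2$ spanning sets contains disjoint $C,D$ with
$$
\delta(C)+\delta(D)-\delta(C\cup D)\ge\delta_0/3 .
$$
Lemma 1 gives $\widetilde\delta(S)\ge\delta_0/3$, and shows that no nonzero polynomial vanishes on $\widetilde K$.

Next take $w=\delta\widetilde\delta$, $l=L_2$ and $c=\delta_0^2/3$. If $L$ exceeds a constant depending only on $\Theta$ and $\mathcal X$, we obtain five blocks with $w(S_i)\ge\frac23w(S)$. Both factors of $w$ are monotone, so each retains at least two thirds of its value. Proposition 1 therefore applies.

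Subtracting its conclusions for two periods gives
$$
(x_t-x_s)^{\mathrm T}(\beta-\widetilde\beta)=0\qquad(s,t\in S_1). \tag{S.6}
$$
Since $S_1$ contains a spanning set, $\beta=\widetilde\beta$. Proposition 1 then gives $a+V\subset\widetilde a+\widetilde V$. Equality follows from $\dim\widetilde V\le r$.

Finally, let $p=0$. We may now express both models using the same $a$ and $\phi$. By polynomial approximation and compactness of $\Theta$, there is an $m$ such that $v\mapsto(\int_0^1u^jv(u)\,du)_{j<m}$ is injective on every $V$ arising from $\Theta$. We use the identity underlying L-moments (Hosking, 1990),
$$
E\{\max(Y_{i1},\dots,Y_{i,j+1})\mid q_i\}=(j+1)\int_0^1u^jq_i(u)\,du .
$$
It provides a function of $m$ responses whose conditional mean is $\lambda_i$ in both models. Taking $L_0\ge2m$ and using two disjoint sets of responses shows that the first two moments of $\lambda_i$ agree. ∎

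### S4. Proof of Theorem 3

We prove genericity by exhibiting nonzero minors, as in Allman, Matias and Rhodes (2009). Consider $r+1$ periods, and first set their covariates to zero. Then $H_S(k)$ is spanned by the products $P_{j_0}\cdots P_{j_r}$ with $\sum_i j_i\le k$, where $P_j(\lambda)=\int(a+\lambda^{\mathrm T}\phi)^j$.

Up to multinomial factors, the coefficients of $P_j$ are the joint moments of order $j$ of $(a,\phi)(U)$. The arrays of moments of orders $1,\dots,k$ of finitely supported laws on $\mathbb R^{r+1}$ form a convex set with nonempty interior. Each such array is a limit of arrays of continuous curves. Hence a minor of the coefficient matrix of these products is a nonzero functional of continuous $(a,\phi)$ as soon as it is nonzero for some choice of $P_j\in\mathcal P_j$, $j\ge1$.

Assign distinct indices $j_\gamma\in[r^2,J]$, for a suitable $J$, to the vectors $\gamma\in\{0,\dots,r-1\}^r$, and set $P_{j_\gamma}=\lambda^\gamma$. For $j>J$, set $P_j=\lambda_i^j$, where $i\equiv j\pmod r$. Choose the remaining $P_j$ arbitrarily. Every exponent $\alpha_i\ge J+r$ can be written as $j_i+\gamma_i$, with $j_i>J$, $j_i\equiv i\pmod r$ and $0\le\gamma_i<r$. The products therefore include every $\lambda^\alpha$ with all $\alpha_i\ge J+r$ and $|\alpha|\le k-J$.

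For each large $k$, this gives a nonzero minor of order $\{1-o(1)\}n_k$. Exclude the zero sets of these minors and of the Gram determinant of $\phi$.

Now restore the covariates. Each minor is a polynomial in $\mathbf x$ that is nonzero at the origin. For almost every history, we thus have $\delta(S)=1$ whenever $|S|\ge r+1$. Take five disjoint blocks of size $r+1$. Lemma 1 gives $\widetilde\delta=1$ on each block, together with the condition on $\widetilde K$. So Proposition 1 applies.

If $p\ge1$, equation (S.6) holds for two fixed periods on a set of histories of positive Lebesgue measure. The corresponding differences $x_t-x_s$ span $\mathbb R^p$, so $\beta=\widetilde\beta$. Equality of the affine spaces follows as before. ∎

### S5. Proof of Theorem 4

*A regular example.* Let $\phi_j$ be the indicator of $((j-1)/r,j/r]$, and let $g$ be in the kernel of (3.1). Fix $z_1<\dots<z_r$. Let $G(w)$ be the mean of $g$ at an ordered sample of size $r$ from the law with mass $w_j$ at $z_j$. It is a homogeneous polynomial of degree $r$ in $w$.

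Take $\lambda$ nondecreasing, with $z_j$ repeated $l_j$ times. This shows that $G(l/r)=0$ for all nonnegative integers $l_j$ summing to $r$. These points determine polynomials of degree at most $r$ on the simplex, the Lagrange basis being $\prod_j\binom{rw_j}{l_j}$. Hence $G=0$. Its coefficient of $w_1\cdots w_r$ is $r!\,g(z)$, so $g=0$.

This $\phi$ is therefore regular. Each determinant in (3.1) is a polynomial functional of $\phi$ and is continuous under bounded almost-everywhere convergence. Thus none vanishes identically on $C[0,1]^r$, which proves the first assertion.

*The inequality.* The following argument is a quantitative form of the flat extension idea of Curto and Fialkow (1996). Let $\mathcal H_l$ consist of the functionals
$$
q\mapsto Eg\{q(U_{(1)}),\dots,q(U_{(l)})\},
$$
where $g$ is a polynomial and the order statistics come from a sample of size $l$. Averaging over the splits of an ordered sample gives $\mathcal H_l\mathcal H_{l'}\subset\mathcal H_{l+l'}$.

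Write $\epsilon=d(\Pi,\widetilde\Pi)$ and $\Pi h=\int h\,d\Pi$. For $h\in\mathcal H_T$, the integral $\Pi h$ is a finite linear combination of the $\mu_\kappa$. Therefore
$$
|\Pi h-\widetilde\Pi h|\le C_h\epsilon. \tag{S.7}
$$

By regularity and induction on the degree, every polynomial in $\lambda$ equals $h(a+\lambda^{\mathrm T}\phi)$ for some $h\in\mathcal H_r$. Indeed, $a$ contributes only terms of lower degree. Choose $G_j\in\mathcal H_r$ equal to $m_{k_1}\cdots m_{k_j}$ on $a+V$, with $G_0=1$.

The functional $R_j=m_{k_j}G_{j-1}-G_j$ belongs to $\mathcal H_{r+1}$ and vanishes on $a+V$. Since $R_j^2\in\mathcal H_{2r+2}$, (S.7) gives $\widetilde\Pi R_j^2\le C\epsilon$. Moreover,
$$
\Psi-G_n=\sum_{j=1}^nR_j\Psi_j,\qquad\Psi_j=m_{k_{j+1}}\cdots m_{k_n}. \tag{S.8}
$$
As $|\Psi_j|\le1$ on $\mathcal Q$, it follows that $\|\Psi-G_n\|_{L^2(\widetilde\Pi)}\le C\sqrt\epsilon$.

Apply this conclusion to each $\Psi_j$. We obtain $G_j'\in\mathcal H_r$ with $\|\Psi_j-G_j'\|_{L^2(\widetilde\Pi)}\le C\sqrt\epsilon$. The product $R_jG_j'$ belongs to $\mathcal H_{2r+1}$ and vanishes on $a+V$. The Cauchy–Schwarz inequality and (S.7) give
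$$
|\widetilde\Pi(R_j\Psi_j)|\le|\widetilde\Pi(R_jG_j')|+C\epsilon\le C'\epsilon .
$$
Together with (S.8) and $|\widetilde\Pi G_n-\Pi\Psi|\le C\epsilon$, this proves (3.3).

The $m_k$ are continuous and separate the points of $\mathcal Q$. By the Stone–Weierstrass theorem, $\epsilon=0$ implies $\widetilde\Pi=\Pi$. ∎

### S6. Proof of Theorem 1

For $s>0$, define distribution functions on $[0,1]$ by
$$
F_0(y)=\frac{1-e^{-sy}}{1-e^{-s}},\qquad F_1(y)=\frac{e^{sy}-1}{e^s-1},\qquad F_\theta=(1-\theta)F_0+\theta F_1 .
$$
For $\theta$ in a neighborhood of $[0,1]$, the density of $F_\theta$ is positive. Let $q_\theta$ be its quantile function. Put $a=q_0$ and $\phi_j=q_{j/r}-q_{(j-1)/r}$.

The determinants in (3.1) are analytic in $s$. As $s\to\infty$, $\phi$ converges boundedly almost everywhere to a permutation of the regular example in Section S5. Hence $\phi$ is regular for all but countably many $s$. Fix such an $s$.

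The function $f(\theta)=q_\theta(\tau)$ is not a polynomial on $[0,1]$. If it were, the identity $F_\theta\{f(\theta)\}=\tau$ would extend analytically to all real $\theta$. The polynomial could then never equal zero or one, so it would be bounded and hence constant. This is impossible because $F_0>F_1$ on $(0,1)$.

Let $P$ be the polynomial of degree at most $2r+1$ matching $f$ and $f'$ at $0,1/r,\dots,1$. Choose $\theta^*\in[0,1]$ with $f(\theta^*)\ne P(\theta^*)$. Let $\rho_0$ be the uniform law on these $r+1$ nodes.

By uniqueness of Hermite interpolation, the map from the weights and nodes of $\rho_0$ to its moments of orders $0,\dots,2r+1$ has invertible derivative. For small $\eta>0$, we can therefore add mass $\eta$ at $\theta^*$ and restore all these moments by moving the original weights and nodes by $O(\eta)$. Call the resulting law $\rho_\eta$.

The product $F_\theta^{\otimes(2r+1)}$ is polynomial in $\theta$ of degree at most $2r+1$. Thus $\theta\sim\rho_0$ and $\theta\sim\rho_\eta$ give equivalent models. Their ranks are $r$ and at most $r+1$. Yet
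$$
\int f\,d\rho_\eta-\int f\,d\rho_0=\int(f-P)\,d\rho_\eta=\eta\{f(\theta^*)-P(\theta^*)\}+O(\eta^2),
$$
which is nonzero for small $\eta$. ∎

### S7. Proof of Theorem 5

Give $\mathcal M_s$ uniform convergence of the coefficient functions and weak convergence of the law of $(\mathbf X_i,\lambda_i)$. Monotonicity amounts to the closed conditions $E\{q_{it}(u)-q_{it}(u')\}_+=0$ for $u<u'$. Hence $\mathcal M_s$ is compact, and $d$ and $Q_N$ are continuous on it. The same holds for the set of laws on $\mathcal Q$.

At the true model $M$, we have $EQ_N(M)\le2^{(p+1)T}/N$. By the triangle inequality, a minimizer $\widehat M$ over any class containing $M$ satisfies
$$
d(\widehat M,M)\le2Q_N(M)^{1/2}=O_p(N^{-1/2}). \tag{S.9}
$$

For $s<r$, (3.2) shows that no member of $\mathcal M_s$ is equivalent to $M$. By compactness, $Q_N(\widehat M_s)$ stays bounded away from zero with probability tending to one. For $s\ge r$, adding zero loadings shows that $NQ_N(\widehat M_s)=O_p(1)$. Hence $\operatorname{pr}(\widehat r=r)\to1$.

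By (S.9) and compactness, $\widehat M_r$ approaches the set of models in $\mathcal M_r$ that are equivalent to $M$. Every model in that set has slope $\beta$, and its shape functions form a basis of $V$. This proves (i).

For (ii), combine (S.9) with (3.3) to obtain the rate. Weak convergence follows because linear combinations of the products $\Psi$ are dense in $C(\mathcal Q)$. ∎
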